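# Nonparametric Contextual Bandit Regret via Linear Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the regret bound of Corcoran, Pareek, Yang and Ravikumar for continuous-action contextual bandits with policies in a reproducing kernel Hilbert space (RKHS). The error formula for linear interpolation replaces the smoothing analysis behind the bandit theorem they import. A recursion on the vector of $T$ actions replaces their infinite-dimensional analysis. The printed theorem needs repair: its hypotheses are contradictory, and even after the natural weakening they permit only one random feature. We prove the bound, with its stated constants, for the original algorithm under the weakened hypotheses. The same argument proves it for a preconditioned algorithm, with no restriction to one feature and with strong convexity required only in the action. The resulting $O(\sqrt{\log^3(T)/T})$ rate needs a spectral condition, which we show cannot be dropped.

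## 1 Introduction

A contextual bandit learner sees a context, takes an action, and is told the loss of that action alone. When actions are real numbers and losses are convex, it can estimate slopes by perturbing its choices. The cost of doing so grows with the number of parameters, which is an obstacle when policies range over an RKHS.

Corcoran, Pareek, Yang and Ravikumar (henceforth CPYR) address this by drawing $d=O(\log T)$ random features and running bandit gradient descent on their weights. They call the method RF-BGD. Their main result, Theorem 4, rests on a nullspace decomposition of the RKHS, a coordinate descent analysis over a continuum of coordinates, and an imported regret theorem for $d$-dimensional bandit convex optimization.

Less is needed, because each loss depends on the policy through a single real number. A perturbed action then takes only two values, and the expected loss and expected gradient estimate are the height and slope of one chord. Comparing the loss with that chord accounts for the whole bias of bandit feedback.

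This paper makes two contributions. The first is a proof of the CPYR bound from three short calculations, using no outside result on bandits, online learning or random features. The second is to remove, by preconditioning the update, their hypothesis of strong convexity in the weights, which can never hold with two or more features. We claim nothing for unmodified RF-BGD without that hypothesis, a case their proof does not cover either.

## 2 Related Work

The proof draws on zeroth order optimization and on random feature approximation. We know of no proof of the CPYR theorem other than theirs, and Table 1 compares the two.

**Notation** We write $|w|$ for the Euclidean norm, $\|w\|_A^2=w^\top Aw$, and $H=1+\log T$. The RKHS of the kernel $k$ is $\mathcal H_k$.

| Step | CPYR | This paper |
|---|---|---|
| Approximation | Nullspace lemma and coordinate descent in Hilbert space | One recursion in $\mathbb R^T$ |
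| Bias of bandit feedback | Imported (smoothed losses, Stokes' theorem) | Interpolation error of a chord |
| Online regret | Imported (online gradient descent) | One telescoping sum |

Table 1: Ingredients of the two proofs. Everything in the last column is proved below.

### 2.1 Contextual Bandits with Continuous Actions

Akhavan et al. (2024) determine minimax rates, up to logarithms, for noisy smooth and strongly convex losses that are Hölder in the context. Eldowa and Gaillard (2026) treat Lipschitz losses and nonparametric policy classes under two-point feedback. These rates depend on the context dimension or on metric entropy, whereas the bound studied here depends on an eigenvalue of the kernel matrix.

### 2.2 Zeroth Order and Second Order Optimization

The one-point gradient estimator and its analysis by smoothing are taken from Flaxman et al. (2005). The regret theorem that CPYR import appears to be that of Agarwal et al. (2010).

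Our potential function and determinant estimate are those of the online Newton step (Hazan et al., 2007). We use the feature covariance as preconditioner, as in online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001). The projection that keeps actions bounded comes from Luo et al. (2016).

Second order updates have been used with bandit feedback for classification (Hazan and Kale, 2011; Beygelzimer et al., 2017). Closest to our online step is the work of Suggala et al. (2024), who obtain $\tilde O(d^{2.5}\sqrt T)$ total regret for a class containing generalized linear losses. Their learner must estimate Hessians, and their analysis must show that the estimates concentrate. Here the context reveals the direction of curvature, so neither step is needed.

### 2.3 Random Features

Yen et al. (2014) interpreted random features (Rahimi and Recht, 2009) as randomized coordinate descent. CPYR obtained a geometric rate by adding a gradient domination inequality of the kind introduced by Polyak (1963). Theorem 1 below uses their mechanism. We run it on action vectors, where there is no nullspace, and observe that it also bounds the weights.

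## 3 Nonparametric Contextual Bandit Optimization

An oblivious adversary fixes contexts $s_1,\dots,s_T$ and losses $\ell_t=\ell(s_t,\cdot):\mathbb R\to\mathbb R$. Actions are scalar, as in the formal setting of CPYR. The kernel has the form
$$k(s,s')=\mathbb E_{\theta\sim p}[\phi(s;\theta)\phi(s';\theta)],\qquad |\phi|\le B.$$
The learner draws $\theta_1,\dots,\theta_d$ independently from $p$ and forms $x_t=(\phi(s_t;\theta_j))_{j\le d}$. Put $\mathcal L_t(w)=\ell_t(w^\top x_t)$ and $\mathcal L=\frac1T\sum_t\mathcal L_t$.

RF-BGD starts at $w_1=0$. In round $t$ it draws $u_t$ uniformly from the unit sphere of $\mathbb R^d$, observes $f_t=\mathcal L_t(w_t+\delta u_t)$, and sets
$$w_{t+1}=w_t-\frac1{\nu t}\cdot\frac d\delta\,(f_t-c_t)\,u_t. \tag{1}$$
The baseline is $c_t=0$ in the theorem CPYR import, and $c_t=f_{t-1}$ in their pseudocode. We allow either, with $f_0=0$. We also display the factor $d/\delta$, which they absorb into the learning rate.

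We analyze the following algorithm. It will turn out to include (1) in every case that their theorem covers.

> **Algorithm 1** Preconditioned Bandit Gradient Descent
>
> **Given:** curvature $m$, radius $\delta>0$, regularizer $\alpha\ge0$, closed interval $J\ni0$.
>
> Set $\tilde w_1=0$ and $A_0=\alpha I$. For $t=1,\dots,T$:
>
> 1. Let $w_t$ be the $\|\cdot\|_{A_{t-1}}$-projection of $\tilde w_t$ onto $\{w:w^\top x_t\in J\}$. If $J=\mathbb R$, take $w_t=\tilde w_t$.
> 2. Put $a_t=w_t^\top x_t$, draw a uniform sign $u_t$, and observe $f_t=\ell_t(a_t+\delta u_t)$.
> 3. Put $g_t=(f_t-c_t)u_t/\delta$ and $A_t=A_{t-1}+x_tx_t^\top$.
> 4. Put $\tilde w_{t+1}=w_t-(g_t/m)A_t^{-1}x_t$.

The projection is a move along $A_{t-1}^{-1}x_t$, so a round costs $O(d^2)$ operations, against $O(d)$ for (1).

### 3.1 Convergence Results

**Notation** Let $\mathcal L^*$ be the least average loss of a policy in $\mathcal H_k$, and suppose $r=\mathcal L(0)-\mathcal L^*>0$. The expected average regret is $R(T)=\mathbb E[\frac1T\sum_tf_t]-\mathcal L^*$. By convexity, any bound on $R(T)$ also holds for the unperturbed actions. For weights $\omega$ depending only on the features,
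$$R(T)=\underbrace{\mathbb E\,\mathcal L(\omega)-\mathcal L^*}_{\text{approximation error}}+\underbrace{\mathbb E\Big[\tfrac1T\textstyle\sum_tf_t-\mathcal L(\omega)\Big]}_{\text{optimization error}}. \tag{2}$$

Two assumptions are in force throughout.

**Assumption 1.** *Each $\ell_t$ is $\beta$-smooth: its derivative is $\beta$-Lipschitz.*

**Assumption 2.** *Each $\ell_t$ is $m$-strongly convex, with $m>0$: the function $\ell_t(a)-ma^2/2$ is convex.*

Let $K=(k(s_i,s_j))_{i,j\le T}$, and let $\lambda$ be the least positive eigenvalue of $K/T$. Fix any $\gamma\in(0,1)$ with
$$\gamma\ge1-\frac{m\lambda}{\beta B^2}.$$
The right side is the contraction factor derived in the appendix of CPYR. Their statement has $\lambda^2$ in place of $\lambda$, a value also covered here whenever $\lambda\le1$, as for the Gaussian kernel. They do not write the normalization by $T$, but Section 4 shows that their approximation bound is false without it.

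**Linear Convergence of Random Features** The first result supplies a comparator with small loss and small norm.

**Theorem 1** (Approximation Error). *There is $\omega\in\mathbb R^d$, depending on the sampled features, such that*
$$\mathbb E\,\mathcal L(\omega)-\mathcal L^*\le r\gamma^d.$$
*Almost surely, its actions $(\omega^\top x_t)_t$ are those of a policy in $\mathcal H_k$, and $\mathcal L(\omega)+\frac{\beta B^2}2|\omega|^2\le\mathcal L(0)$.*

**Bandit Feedback as a Chord** The next lemma says that a chord satisfies the same strong convexity inequality as a tangent, up to $\beta\delta^2/2$.

**Lemma 1.** *Let $\ell:\mathbb R\to\mathbb R$ be $\beta$-smooth and $m$-strongly convex. For $a\in\mathbb R$ and $\delta>0$, put*
$$\bar f=\frac{\ell(a+\delta)+\ell(a-\delta)}2,\qquad \bar g=\frac{\ell(a+\delta)-\ell(a-\delta)}{2\delta}.$$
*Then, for every $v\in\mathbb R$,*
$$\bar f-\ell(v)\le\bar g\,(a-v)-\frac m2(a-v)^2+\frac\beta2\delta^2.$$

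Summing this inequality along the iterates gives the online bound.

**Theorem 2** (Optimization Error). *Fix $x_1,\dots,x_T$. Suppose that $\alpha>0$, or else that $\alpha=0$, $J=\mathbb R$, $d=1$ and all $x_t=1$. If Algorithm 1 always has $|f_t-c_t|\le C$, then every $w$ with $w^\top x_t\in J$ for all $t$ satisfies*
$$\mathbb E\Big[\frac1T\sum_tf_t\Big]-\mathcal L(w)\le\frac{m\alpha|w|^2}{2T}+\frac{C^2S}{2m\delta^2T}+\frac{\beta\delta^2}2,\qquad S=\sum_tx_t^\top A_t^{-1}x_t. \tag{3}$$

These three statements are proved in the appendix.

**The Regret Bound** CPYR's Theorem 4 inherits from their Theorem 3 the hypotheses that each $\mathcal L_t$ is $b$-smooth, $\nu$-strongly convex, and bounded by $C$ on all of $\mathbb R^d$. No function is both strongly convex and bounded there, so the literal statement is vacuous. Case (a) below is their theorem with boundedness required only of the observed feedback. Case (b) drops strong convexity in the weights.

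**Theorem 3** (Nonparametric Contextual Bandits). *For positive $b,\nu,C$, define*
$$h=\frac{\nu r^2\log^2(1/\gamma)}{3bC^2},\qquad d_0=\frac{\log(hT/H)}{2\log(1/\gamma)}.$$
*Suppose $d_0\ge1$, and take $d=\lceil d_0\rceil$ and $\delta=\big(d^2C^2H/(3Tb\nu)\big)^{1/4}$. Assume one of the following.*

*(a) Almost surely, each $\mathcal L_t$ is $b$-smooth and $\nu$-strongly convex. The learner runs RF-BGD, and $|f_t-c_t|\le C$ for all $t$.*

*(b) We have $(b,\nu)=(\beta,m)$. The interval $J$ contains the actions $\pi(s_t)$ of every $\pi\in\mathcal H_k$ with average loss at most $\mathcal L(0)$, and $|\ell_t|\le C$ on $J+[-\delta,\delta]$. The learner runs Algorithm 1 with $\alpha=B^2$ and $c_t=0$.*

*Then*
$$R(T)\le r\sqrt{\frac{1+\log T}{hT}}\left(1+\frac12\log\frac{hT}{1+\log T}\right). \tag{4}$$

*Proof.* Put $\varepsilon=C\sqrt{3bH/(\nu T)}$. The definitions give
$$\gamma^{d_0}=\sqrt{H/(hT)},\qquad \varepsilon=r\gamma^{d_0}\log(1/\gamma),\qquad \delta^2=\frac{d\varepsilon}{3b},$$
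so the right side of (4) equals $r\gamma^{d_0}+d_0\varepsilon$. Take $\omega$ from Theorem 1. By (2), it suffices to bound the optimization error by $d_0\varepsilon$, conditionally on the features. With curvature constants $(\nu,b)$, the last two terms of (3) equal
$$\frac S{dH}\cdot\frac\varepsilon2+\frac{d\varepsilon}6. \tag{5}$$

*Case (a).* The function $\mathcal L_t$ is constant in directions orthogonal to $x_t$, so strong convexity forces $d=1$. Then (1) is Algorithm 1 applied to the scalar losses $\mathcal L_t$, with curvature $\nu$, all features equal to $1$, $\alpha=0$ and $J=\mathbb R$. Here $A_t=t$, so $S\le H$, and (3) is at most $2\varepsilon/3\le d_0\varepsilon$.

*Case (b).* By Theorem 1, the actions of $\omega$ lie in $J$ and $\beta B^2|\omega|^2/2\le r$. Hence (3) applies, and its first term is at most $r/T$. Next,
$$x_t^\top A_t^{-1}x_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
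Since $\operatorname{tr}A_T\le dB^2(1+T)$, summing and applying the AM–GM inequality gives $S\le d\log(1+T)\le dH$.

It remains to absorb $r/T$. The zero policy and the optimal policy both act in $J$, so $r\le2C$. As $d_0\ge1$,
$$C\sqrt{3H/T}\le\varepsilon\le r\gamma\log(1/\gamma)\le 2C/e.$$
Thus $T\ge5H$, which forces $T\ge13$ and $TH\ge5H^2>48$. Consequently $r/T\le2\varepsilon/\sqrt{3TH}\le\varepsilon/6$. Adding (5), the optimization error is at most $(4+d)\varepsilon/6\le(5+d_0)\varepsilon/6\le d_0\varepsilon$. □

## 4 Examples

The bound (4) is $O(\sqrt{\log^3(T)/T})$ when its constants do not depend on $T$. We show when this happens and how it can fail.

**Constants independent of the horizon** Suppose that $|\ell_t(0)|$ and $|\ell_t'(0)|$ are at most $G$, and that $\lambda\ge\lambda_0>0$. The latter holds, for example, for a strictly positive definite kernel on finitely many contexts, each occupying a fixed fraction of the rounds in any order.

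Use the norm $\|v\|^2=|v|^2/T$ on action vectors. Strong convexity gives $r\le G^2/(2m)$. It also places both $0$ and any RKHS action vector $v$ of loss at most $\mathcal L(0)$ within $\sqrt{2r/m}$ of the optimal one. Hence $\|v\|\le2G/m$. Writing $v=Ky$, the Cauchy–Schwarz inequality gives
$$v_t^2\le K_{tt}\,y^\top Ky\le B^2\|v\|^2/\lambda_0.$$
We may therefore take $J=[-D,D]$ with $D=2BG/(m\sqrt{\lambda_0})$, and
$$C=G+G(D+1)+\beta(D+1)^2/2.$$
The conditions in case (b) then hold as soon as $\delta\le1$, which is true for all large $T$.

**Dependence on the spectrum** Take $k(s,s')=e^{-(s-s')^2/2}$ with Fourier features, so that $B^2=2$. Let $s_t=2t$ and $\ell_t(a)=(a-y_t)^2/2$, where the $y_t$ are independent uniform signs. The off-diagonal entries in each row of $K$ sum to less than $0.3$, so its eigenvalues lie in $[0.7,1.3]$. In particular $K$ is invertible, $\mathcal L^*=0$ and $r=1/2$.

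Using an eigenvalue of $K$ in place of $\lambda$, with $m=\beta=1$, would give $\gamma\le0.76$ under either formula of CPYR. However, $d$ features span at most $d$ dimensions. Their approximation error, averaged over the signs, is therefore at least $(1-d/T)/2$, which exceeds $r\gamma^d$ for fixed $d$ and large $T$. So the normalization is necessary.

Moreover, any learner's action in round $t$ is independent of $y_t$ and has expected loss at least $1/2$. Every algorithm thus has $R(T)\ge1/2$ for some fixed sequence of signs. Assumptions 1 and 2 with bounded features do not by themselves give vanishing regret against all of $\mathcal H_k$.

Finally, $\lambda\operatorname{rank}K\le\operatorname{tr}(K/T)\le B^2$. A lower bound on $\lambda$ that is uniform in $T$ therefore bounds the rank of $K$. This limitation applies equally to the original result.

## 5 Conclusion

The CPYR regret bound follows from a descent recursion on action vectors, the interpolation error of a chord, and a telescoping sum. One argument covers both RF-BGD under its original curvature hypothesis and a preconditioned version that needs curvature only in the action. The second case is the one in which the number of features can grow with $T$. It attains the $O(\sqrt{\log^3(T)/T})$ rate when the positive spectrum of $K/T$ stays away from zero.

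## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. arXiv:1702.07958, 2017.

C. Corcoran, H. Pareek, I. Yang, and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

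E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

E. Hazan and S. Kale. Newtron: an efficient bandit algorithm for online multiclass prediction. In *NIPS*, 2011.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. In *NIPS 21*, 2009.

A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. In *COLT*, 2024.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

I. E.-H. Yen, T.-W. Lin, S.-D. Lin, P. Ravikumar, and I. S. Dhillon. Sparse random feature algorithm as coordinate descent in Hilbert space. In *NIPS*, 2014.

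## Appendix

### A Proof of Theorem 1

*Proof.* By the reproducing property, the action vectors of policies in $\mathcal H_k$ form the space $V=\operatorname{range}K$. Give $\mathbb R^T$ the inner product $\langle v,y\rangle=v^\top y/T$. The function $F(v)=\frac1T\sum_t\ell_t(v_t)$ on $V$ is then $\beta$-smooth and $m$-strongly convex, with minimum $\mathcal L^*$. Taking gradients within $V$,
$$\mathcal L^*\ge\min_{y\in V}\Big[F(v)+\langle\nabla F(v),y\rangle+\frac m2\|y\|^2\Big]=F(v)-\frac{\|\nabla F(v)\|^2}{2m}. \tag{6}$$

The independent vectors $z_j=(\phi(s_t;\theta_j))_{t\le T}$ satisfy $\|z_j\|\le B$ and $\mathbb E\langle z_j,y\rangle^2=y^\top Ky/T^2$. This expectation vanishes on $V^\perp$, so $z_j\in V$ almost surely. On $V$ it is at least $\lambda\|y\|^2$.

Starting from $v^0=0$, define
$$\omega_j=-\frac{\langle\nabla F(v^{j-1}),z_j\rangle}{\beta B^2},\qquad v^j=v^{j-1}+\omega_jz_j.$$
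Then $v^d=(\omega^\top x_t)_t$ lies in $V$, and smoothness gives
$$F(v^j)\le F(v^{j-1})-\frac{\beta B^2}2\omega_j^2.$$
Summing over $j$ proves the almost sure inequality. Given $\theta_1,\dots,\theta_{j-1}$, the expected decrease in step $j$ is at least
$$\frac{\lambda\|\nabla F(v^{j-1})\|^2}{2\beta B^2}\ge(1-\gamma)\big(F(v^{j-1})-\mathcal L^*\big),$$
by (6). The expected gap starts at $r$ and so is at most $r\gamma^d$ after $d$ steps. □

### B Proof of Lemma 1

*Proof.* Newton's interpolation formula at the nodes $a\pm\delta$ reads
$$\ell(v)=\bar f+\bar g\,(v-a)+\frac\kappa2\big((v-a)^2-\delta^2\big),$$
where $\kappa/2$ is the second divided difference of $\ell$ at $a-\delta,a+\delta,v$. If $v$ is a node, the formula holds with $\kappa=m$. Both $\ell(x)-mx^2/2$ and $\beta x^2/2-\ell(x)$ are convex, so their second divided differences are nonnegative. Hence $m\le\kappa\le\beta$, and rearranging gives the claim. □

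### C Proof of Theorem 2

*Proof.* Put $v_t=w^\top x_t$ and $P_t=\|\tilde w_{t+1}-w\|_{A_t}^2$, so that $P_0=\alpha|w|^2$. Expanding the update gives
$$P_t=\|w_t-w\|_{A_{t-1}}^2+(a_t-v_t)^2-\frac{2g_t}m(a_t-v_t)+\frac{g_t^2}{m^2}\,x_t^\top A_t^{-1}x_t.$$
The first term is at most $P_{t-1}$, because the projection is onto a closed convex set containing $w$. Since $|g_t|\le C/\delta$,
$$g_t(a_t-v_t)-\frac m2(a_t-v_t)^2\le\frac m2(P_{t-1}-P_t)+\frac{C^2}{2m\delta^2}\,x_t^\top A_t^{-1}x_t. \tag{7}$$

Condition on $u_1,\dots,u_{t-1}$, which fixes $a_t$ and $c_t$. The conditional means of $f_t$ and $g_t$ are the quantities $\bar f$ and $\bar g$ of Lemma 1 for $\ell_t$ at $a_t$. The expectation of the left side of (7) is therefore at least $\mathbb Ef_t-\ell_t(v_t)-\beta\delta^2/2$. Summing over $t$, using $P_T\ge0$ and dividing by $T$ gives (3). □
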